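# On the Worst Intersymbol Interference Channel of a Given Memory and the Shamai–Laroia Conjecture for Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information rate that i.i.d. inputs can guarantee over all real, unit-energy ISI channels of memory $\nu$ with Gaussian noise and signal-to-noise ratio (SNR) $s$. For Gaussian inputs, we show that it is asymptotic to $\nu\log\cosh\frac{\log(\nu s)}{2\nu}$ as $\nu s\to\infty$. The same holds for equiprobable binary inputs when this expression tends to zero. At a fixed binary rate, the worst channel has a threshold of $\Theta(\sqrt\nu)$ dB, although it can be approached by filters that are optimal under erasures. We also show that the Shamai–Laroia conjecture is false for equiprobable binary inputs, even in its weak form: it fails at low SNR on every finite-memory channel with ISI. In contrast, we prove its original, stronger form for these inputs on every such channel whose Gaussian-input rate is at least $1.5$ bits. One bit suffices under a condition on the residual interference that holds for all channels of memory one.

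## I. Introduction

A universal code works on every channel of a class whose information rate exceeds the code rate. For intersymbol interference (ISI) channels with binary inputs, the usual benchmark is the symmetric information rate (SIR). Nguyen *et al.* [2] gave evidence that spatially coupled LDPC codes approach it universally, and threshold saturation for ISI channels with erasure noise was proved in [3]. Mashauri, Graell i Amat and Lentmaier [1] computed thresholds for three filters, both with erasures and with additive white Gaussian noise (AWGN). Their longer filters are better with erasures and worse with AWGN, and they found that the erasure thresholds do not accurately predict the Gaussian ones. This leaves open how much SNR a universal code needs when only the channel memory is known. For the minimum distance, the corresponding question was studied for short filters by Magee and Proakis [4].

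One obstacle is that no closed form is known for the SIR with AWGN. Shamai and Laroia [5] conjectured a simple lower bound, obtained by treating the residual interference of a decision-feedback equalizer (DFE) as Gaussian. Abbe and Zheng [6] disproved a strengthened version. Carmon and Shamai [7] disproved the original version, which concerns the DFE output, at low SNR. They also considered the weak version, which only asserts that the expression bounds the information rate of the channel. They refuted it for a specially chosen input distribution, and proved it above an SNR that depends on the channel. Jeong and Moon [8] gave rigorous bounds that are evaluated numerically for each channel. For equiprobable binary inputs, we know of no earlier proof or disproof of the weak version, and of no channel-independent range in which the original version was known to hold.

This paper addresses both questions. In Section III, we show that the weak conjecture fails for binary inputs on every ISI channel at low SNR, and we find the leading term of the violation. We then prove the original conjecture whenever the DFE output SNR is at least $7$, or at least $3$ under an extra condition. This proof uses the values of five explicit one-dimensional integrals. In Section IV, we determine the worst-case Gaussian-input rate asymptotically, using a distortion theorem for univalent functions. The bounds of Section III carry this result over to binary inputs: exactly at vanishing rates, and up to a constant factor in decibels at fixed rates.

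## II. System Model

Rates are in nats unless stated otherwise. For $\nu\ge1$, let $\mathcal H_\nu$ be the set of real filters $h=(h_0,\dots,h_\nu)$ with $\sum_k h_k^2=1$. The channel is
$$Y_t=\sqrt s\sum_{k=0}^{\nu}h_kX_{t-k}+N_t ,$$
where the $N_t$ are independent standard Gaussian variables and the receiver knows $h$. We write $H(\omega)=\sum_kh_ke^{ik\omega}$ and $r_k=\sum_jh_jh_{j+k}$. The channel *has ISI* if at least two taps are nonzero, or equivalently if $r_k\ne0$ for some $k\ge1$.

The SIR $I(h,s)$ is the information rate for i.i.d. equiprobable inputs $X_t\in\{\pm1\}$. It is nondecreasing in $s$ and at most the Gaussian-input rate
$$I_{\rm G}(h,s)=\frac1{2\pi}\int_0^\pi\log\bigl(1+s|H(\omega)|^2\bigr)\,d\omega .$$
With $\psi(x)=\log(1+e^{-2x})$ and $N$ standard Gaussian, the capacity of the binary-input AWGN channel is
$$I_{\rm b}(\rho)=\log2-\mathbb E\,\psi(\rho+\sqrt\rho N).$$

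By the Fejér–Riesz theorem, $1+s|H(\omega)|^2=|P(e^{i\omega})|^2$ for a real polynomial $P$ of degree at most $\nu$ with no zeros in the closed unit disc and with $P(0)=e^{I_{\rm G}}$. Define
$$\rho=e^{2I_{\rm G}}-1,\qquad c(z)=\frac{P(0)}{P(z)}=1+\sum_{k\ge1}c_kz^k,\qquad \kappa=\sum_{k\ge1}c_k^4 .$$

We recall the DFE bound of [5]. Correlate $Y$ with the sequence whose transform is $\sqrt sHc$. On the unit circle, $s|H|^2c=P(0)\overline P-c$. Hence $X_0$ appears with coefficient $\rho$, and $X_k$ with coefficient $-c_k$ for $k\ge1$. The noise has variance $\sigma^2=\rho-\sum_{k\ge1}c_k^2$. After the past inputs are subtracted, we are left with $\rho X_0+W$, where
$$W=-\sum_{k\ge1}c_kX_k+\sigma N,\qquad \mathbb EW^2=\rho .\tag{1}$$
In particular, $\kappa\le\rho^2$. Let $I_{\rm DFE}=I(X_0;\rho X_0+W)$. Then
$$I(h,s)\ \ge\ I_{\rm DFE}\ \ge\ \log2-\mathbb E\,\psi(\rho+W).\tag{2}$$
The first inequality follows from the chain rule and data processing. The second bounds the conditional entropy by the cross-entropy with the trial posterior $p(x\mid t)=e^{-\psi(xt)}$.

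The Shamai–Laroia conjecture is the inequality $I_{\rm DFE}\ge I_{\rm b}(\rho)$. Its weak form is $I(h,s)\ge I_{\rm b}(\rho)$.

## III. The Shamai–Laroia Bound for ISI Channels with Binary Inputs

**Theorem 1.** *Let $h\in\mathcal H_\nu$, with i.i.d. equiprobable binary inputs.*

*(a) For every $s>0$,*
$$I_{\rm DFE}\ge\max\bigl\{I_{\rm b}(\rho)-\kappa/6,\ \ \log2-0.81e^{-\rho/2}\bigr\}.$$

*(b) For fixed $h$, as $s\to0$,*
$$I(h,s)=I_{\rm b}(\rho)-\frac{s^4}6\sum_{k\ge1}r_k^4+o(s^4).$$
*Thus the weak conjecture fails at all sufficiently small SNRs on every channel with ISI, and the constant $1/6$ in (a) is optimal.*

*(c) If $\rho\ge7$, or if $\rho\ge3$ and $\kappa\le1$, then $I_{\rm DFE}\ge I_{\rm b}(\rho)$. The inequality is strict if the channel has ISI.*

The conditions $\rho\ge7$ and $\rho\ge3$ say that $I_{\rm G}$ is at least $1.5$ bits and $1$ bit, respectively. For $\nu=1$ we have $P(z)=P(0)(1-c_1z)$, and $|P|\ge1$ gives $|c_1|\le1-(1+\rho)^{-1/2}$. If $\rho\le7$, it follows that $\kappa=c_1^4/(1-c_1^4)<1$. So for memory one the conjecture holds whenever $\rho\ge3$.

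Throughout this section, $T=\rho+W$ and $T_{\rm G}=\rho+\sqrt\rho N$.

### A. Bounds for All SNRs

We have $\psi^{(4)}=-2\,\mathrm{sech}^2x\,(1-3\tanh^2x)\ge-2$, so $f(x)=\psi(x)+x^4/12$ has a convex second derivative. We apply the classical comparison argument of Eaton [9].

The function $t\mapsto f(x+\sqrt t)+f(x-\sqrt t)$ is convex, because its derivative is the average of $f''$ over $[x-\sqrt t,x+\sqrt t]$. By Jensen's inequality, replacing a sign $X_k$ in (1) by a standard Gaussian variable cannot decrease $\mathbb Ef(T)$. Hence $\mathbb Ef(T)\le\mathbb Ef(T_{\rm G})$. Since $\mathbb ET_{\rm G}^4-\mathbb ET^4=2\kappa$, we obtain
$$\mathbb E\psi(T)\le\mathbb E\psi(T_{\rm G})+\kappa/6 .$$
Moreover, $\max_xe^x\psi(x)<0.81$ and $\mathbb Ee^{-T}\le e^{-\rho/2}$. Together with (2), this proves (a).

### B. Failure at Low SNR

Expanding $\log(1+s|H|^2)$ as an absolutely convergent Fourier series gives $\rho=s+O(s^2)$ and $\sum_{k\ge1}|c_k+sr_k|=O(s^2)$. Thus $\kappa=s^4\sum_{k\ge1}r_k^4+O(s^5)$, and the lower bound in (b) follows from (a).

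For the upper bound, let $D_n$ be the relative entropy between the law of $(Y_1,\dots,Y_n)$ and its law under Gaussian inputs. The two covariances agree, so $I_{\rm G}-I=\lim_n D_n/n$. Blocks of $m$ outputs separated by gaps of length $\nu$ are independent under both laws. Data processing therefore gives
$$I_{\rm G}-I\ge\frac{D_m}{m+\nu}\qquad\text{for every }m.\tag{3}$$

Fix $m$ and write the output block as $\sqrt s\sum_jX_jv_j+\mathbf N$, a finite sum with $v_j\in\mathbb R^m$. Let $\ell$ and $\ell_{\rm G}$ be the two output densities relative to the law of $\mathbf N$. The input moments agree up to order three, odd moments vanish, and a sign has fourth cumulant $-2$. Hence, pointwise, $\ell,\ell_{\rm G}\to1$ and
$$\ell-\ell_{\rm G}=-\frac{s^2}{12}\sum_j\langle v_j^{\otimes4},\mathrm{He}_4\rangle+O(s^3).$$
Here $\mathrm{He}_4$ is the fourth Hermite tensor, for which $\mathbb E\langle v^{\otimes4},\mathrm{He}_4\rangle\langle v'^{\otimes4},\mathrm{He}_4\rangle=24\langle v,v'\rangle^4$. Fatou's lemma, applied to the nonnegative function $\ell\log(\ell/\ell_{\rm G})-\ell+\ell_{\rm G}$, gives
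$$\liminf_{s\to0}\frac{D_m}{s^4}\ge\frac1{12}\sum_{j,k}\langle v_j,v_k\rangle^4 .$$
We insert this in (3) and then let $m\to\infty$, which yields
$$I_{\rm G}-I\ge\frac{s^4}{12}\Bigl(1+2\sum_{k\ge1}r_k^4\Bigr)-o(s^4).$$

On the other hand, $I_{\rm b}(\rho)=\frac\rho2-\frac{\rho^2}4+\frac{\rho^3}6-\frac{5\rho^4}{24}+O(\rho^5)$ by [10], and $I_{\rm G}=\frac12\log(1+\rho)$. Thus $I_{\rm G}-I_{\rm b}(\rho)=s^4/12+O(s^5)$. Subtracting proves (b).

### C. A Fourier Representation

For (c), it suffices by (2) to show that $\mathbb E\psi(T)<\mathbb E\psi(T_{\rm G})$ when some $c_k$ is nonzero. Put
$$\lambda(\beta)=\frac{\beta^2}2-\log\cosh\beta,\qquad\Lambda(z)=\sum_{k\ge1}\lambda(c_kz),\qquad a=\Lambda(1).$$
Then $0<a\le\kappa/12$. For $\operatorname{Re}z>0$,
$$\mathbb Ee^{-zT}=\exp\bigl(\rho(z^2/2-z)-\Lambda(z)\bigr).$$

From now on, $z=1+i\tau$ with $\tau\ge0$, and
$$u=\tau^2,\qquad w=\frac{\mathrm{sech}(\pi\tau/2)}{1+u},\qquad q=(1+u)(1-3u),\qquad d=\tfrac12(1+u)^2\sqrt{4+u}.$$
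Since $\int\psi(x)e^{zx}dx=\pi/(z\sin(\pi z/2))$, Fourier inversion gives
$$e^{\rho/2}\,\mathbb E\psi(T_{\rm G})=\Phi:=\int_0^\infty we^{-\rho u/2}d\tau\ \ge\ \sqrt{\frac\pi{2\rho+9}},\tag{4}$$
where we used $w\ge e^{-(1+\pi^2/8)u}$. In the same way,
$$e^{\rho/2}\bigl(\mathbb E\psi(T)-\mathbb E\psi(T_{\rm G})\bigr)=\int_0^\infty w\Delta\,d\tau,\qquad \Delta=e^{-\rho u/2}(G-1),\tag{5}$$
with $G=\operatorname{Re}[\bar ze^{-\Lambda(z)}]$. The next lemma bounds the effect of all interference taps through the single number $a$. It uses
$$y=\min\Bigl\{\frac1{16},\frac u{2(d+1)}\Bigr\},\qquad x=\frac u2-yd\ \ge\ y .$$

**Lemma 1.**

1. *If $\tau\le1$ and $a\le7/8$, then $G\le e^{-aq}$.*
2. *If $\tau\le1$, then $G\le|z|e^{-a(1-6u)}$.*
3. *For all $\tau$, $G-1\le|z|(e^{ad}-1)$.*
4. *If $\tau>0$ and $a\le\rho/16$, then $\Delta\le|z|\,\dfrac a{\rho y}\,e^{-\rho x}$.*

*Proof.* We have $\cosh\beta=\prod_j(1+b_j\beta^2)$ with $b_j>0$ and $\sum_jb_j=1/2$. Also,
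$$bz^2-\log(1+bz^2)=\int_0^b\frac{tz^4}{1+tz^2}\,dt .$$
With the substitution $\theta=t/(1+t)$, it follows that $\Lambda(z)/a$ is an average of the numbers
$$\zeta=\frac{z^4}{1-\theta+\theta z^2},\qquad0\le\theta\le1 .$$
The squared modulus of the denominator is
$$E=1-2\theta u+\theta^2u(u+4)\ge\frac4{4+u}.$$
Hence $|\zeta|\le d$, which proves 3). For $u\le1$, direct expansion gives
$$\begin{aligned}
E\operatorname{Im}\zeta&=4\tau(1-\theta)(1-u)+2\theta\tau(1+u)^2\ \ge0,\\
E\bigl(\operatorname{Re}(\bar z\zeta)-q\bigr)&=\theta u(1+u)\bigl[(1-\theta)(7-5u)+3\theta(1+u)^2\bigr]\ \ge0,\\
E\bigl(\operatorname{Re}\zeta-1+6u\bigr)&=u^2(1-6\theta+25\theta^2)+\theta u(1-u)\bigl[9+u-\theta(4+6u)\bigr]\ \ge0 .
\end{aligned}$$
The last line proves 2).

For 1), write $\Lambda(z)=A+iB$ and $\alpha=\arctan\tau\le\pi/4$. The first two lines and $|\zeta|\le d$ give $0\le B\le2\sqrt5\,a<5\pi/4$ and $A+\tau B\ge aq$. The cosine is log-concave on $[0,\pi/2)$ and nonpositive on $[\pi/2,3\pi/2]$. Therefore
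$$G=e^{-A}\,\frac{\cos(B+\alpha)}{\cos\alpha}\le e^{-A-\tau B}\le e^{-aq}.$$

If $a\le\rho y$, then 4) follows from 3) and the convexity of $a\mapsto e^{ad}-1$. Otherwise $y<1/16$, so $x=y$. In this case $|\mathbb Ee^{-zT}|\le\mathbb Ee^{-T}$ gives $\Delta\le|z|e^{-a}\le|z|e^{-\rho x}$, which implies 4). ∎

The remaining steps use the five integrals in Table I. They contain no parameters, and their values are obtained by Simpson's rule. Only the inequalities in the last column are needed.

**Table I. Integrals used in the proof of Theorem 1(c)**

| | Integral | Value | Bound used |
|---|---|---|---|
| $J_1$ | $\int_0^1w\,e^{-\frac7{16}(6u-3u^2)}d\tau$ | $0.435$ | $<0.44$ |
| $J_2$ | $\frac1{16\sqrt{\pi e}}\int_{1.8}^\infty w\sqrt{1+u}\;y^{-3/2}e^{9y/2}d\tau$ | $0.112$ | $<0.12$ |
| $J_3$ | $12\int_0^1w\,e^{-3u/2}(1-e^{-q/12})\,d\tau$ | $0.247$ | $>0.24$ |
| $J_4$ | $12\int_1^{2.75}w\sqrt{1+u}\;e^{-3u/2}(e^{d/12}-1)\,d\tau$ | $0.132$ | $<0.14$ |
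| $J_5$ | $\frac13\int_{2.75}^\infty w\sqrt{1+u}\;y^{-1}d\tau$ | $0.088$ | $<0.095$ |

### D. Validity at High SNR

**Case 1: $\rho\ge7$ and $a\ge\rho/16$.** Here a Chernoff bound suffices. The function
$$g(\beta)=\lambda(1.3\beta)-1.69\lambda(\beta)=1.69\log\cosh\beta-\log\cosh(1.3\beta)$$
is nonnegative and increasing for $\beta\ge0$.

The ratio $g/\lambda$ is nonincreasing. Indeed, $\lambda''=\tanh^2$ is log-concave as a function of $\log\beta$. Integration from zero preserves this property, since primitives of log-concave functions are log-concave [11]. So $\lambda$ has the same property, and $\lambda(1.3\beta)/\lambda(\beta)$ is nonincreasing.

Now $\lambda(1.74)<7/16\le a$ and $g(1.74)>0.24$. If some $|c_k|\ge1.74$, we use the monotonicity of $g$, and otherwise that of $g/\lambda$. In both situations $\sum_kg(|c_k|)\ge0.24$, so $\Lambda(1.3)\ge1.69a+0.24$. Since $\max_te^{1.3t}\psi(t)<0.705$,
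$$e^{\rho/2}\,\mathbb E\psi(T)\le0.705\,e^{0.045\rho-\Lambda(1.3)}\le0.705\,e^{-0.06\rho-0.24}<\sqrt{\frac\pi{2\rho+9}} .$$
At $\rho=7$, the last two expressions are below $0.365$ and above $0.369$, respectively, and their ratio decreases with $\rho$. The claim follows from (4).

**Case 2: $\rho\ge7$ and $a\le\rho/16$.** We show that the gain on $\tau\le1$ exceeds the loss on $\tau\ge1$. The function
$$K(b)=\int_0^1we^{-\rho u/2-bq}d\tau$$
is convex, and $K(0)\ge\Phi-0.2e^{-\rho/2}/\rho\ge0.99\Phi$. By (4),
$$K(\rho/16)\le J_1e^{-\rho/16}\le0.77\Phi .\tag{6}$$

Next, $w|z|\le e^{-5u/4}$ for $u\le1$, because $-\log(w|z|)$ is concave in $u$ and the inequality holds at both endpoints. For $7/8\le b\le\rho/16$, a Gaussian integral and (4) therefore give
$$\frac1\Phi\int_0^1w|z|e^{-\rho u/2-b(1-6u)}d\tau\le e^{-b}\sqrt{\frac{2\rho+9}{2\rho-24b+5}}\le e^{-b}\sqrt{\frac{32b+9}{8b+5}}\le0.77 .\tag{7}$$

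Let $b_*=\min\{\rho/16,7/8\}$. Since $q\ge1-6u$ for $u\le1$, either (6) or (7) shows that $K(b_*)\le0.77\Phi$. If $a\le b_*$, we apply Lemma 1.1 and the convexity of $K$. If $a>b_*$, we apply Lemma 1.2 and (7) with $b=a$. In both situations,
$$\int_0^1w\Delta\,d\tau\le-0.22\cdot\frac{16a}\rho\,\Phi .\tag{8}$$

For $\tau\ge1$, define $\mu(t)=\sup_{\rho\ge7}e^{-\rho t}\sqrt{(2\rho+9)/\pi}$. This function is decreasing. It equals $\sqrt{23/\pi}\,e^{-7t}$ for $t\ge1/23$, and it is always at most $e^{9t/2}/\sqrt{\pi et}$. By Lemma 1.4 and (4),
$$\int_1^\infty w\Delta\,d\tau\le\frac{16a}\rho\,\Phi\int_1^\infty\frac{w|z|\,\mu(x)}{16y}\,d\tau .\tag{9}$$

Since $d$ is convex in $u$, checking endpoints shows that $y=1/16$ on $1\le\tau\le1.8$, that $x\ge0.22$ on $[1,1.5]$, and that $x\ge0.108$ on $[1.5,1.8]$. Using $w|z|\le2e^{-\pi\tau/2}/|z|$, these two intervals contribute at most $0.060$ and $0.033$ to the last integral in (9). On $[1.8,\infty)$ we use $\mu(x)\le\mu(y)$, and the contribution is at most $J_2$. The total is below $0.213$. Together with (8), this shows that (5) is negative.

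**Case 3: $3\le\rho\le7$ and $\kappa\le1$.** Now $a\le1/12$. We bound $a^{-1}e^{(\rho-3)/6}\int w\Delta\,d\tau$ on three intervals.

- On $[0,1]$, Lemma 1.1 and convexity give $(G-1)/a\le12(e^{-q/12}-1)$. This expression has the sign of $u-1/3$, so multiplying it by $e^{-(\rho-3)(u-1/3)/2}$ can only decrease it. The contribution is at most $-J_3$.
- On $[1,2.75]$, Lemma 1.3 and convexity bound the contribution by $J_4$.
- On $[2.75,\infty)$, Lemma 1.4 bounds it by $J_5$, because $e^{(\rho-3)/6}/\rho\le1/3$ for $3\le\rho\le7$.

Since $J_4+J_5<J_3$, the integral (5) is again negative. This completes the proof of Theorem 1. ∎

## IV. Worst-Case Rates and Thresholds for ISI Channels of a Given Memory

Define
$$\Psi_\nu(M)=\nu\log\cosh(M/\nu),\qquad L=\tfrac12\log(\nu s).$$
For $0<R<\log2$, let $s_\nu(R)$ be the infimum of the SNRs at which $I(h,s)\ge R$ for all $h\in\mathcal H_\nu$. Let $\rho_R$ be the smallest $\rho$ for which
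$$\max\bigl\{I_{\rm b}(\rho)-\rho^2/6,\ \ \log2-0.81e^{-\rho/2}\bigr\}\ge R .$$

**Theorem 2.**

*(a) For every $h\in\mathcal H_\nu$ and $s>0$,*
$$I_{\rm G}(h,s)\ge\Psi_\nu\Bigl(\tfrac12\log\bigl(1+s\max_\omega|H(\omega)|^2\bigr)\Bigr)\ge\Psi_\nu\bigl(\tfrac12\log(1+s)\bigr).$$

*(b) As $\nu s\to\infty$, uniformly in $\nu\ge1$,*
$$\min_{h\in\mathcal H_\nu}I_{\rm G}(h,s)=\Bigl(1+O\Bigl(\frac{\log L}L\Bigr)\Bigr)\Psi_\nu(L).$$

*(c) If $\nu s\to\infty$ and $L^2/\nu\to0$, in particular if $s$ is fixed and $\nu\to\infty$, the binary SIR satisfies*
$$\inf_{h\in\mathcal H_\nu}I(h,s)=(1+o(1))\frac{\log^2(\nu s)}{8\nu}.$$

*(d) For fixed $0<R<\log2$,*
$$\sqrt{8R}\le\liminf_{\nu\to\infty}\frac{\log s_\nu(R)}{\sqrt\nu}\le\limsup_{\nu\to\infty}\frac{\log s_\nu(R)}{\sqrt\nu}\le\sqrt{4\log(1+\rho_R)} .$$

### A. A Lower Bound for Every Filter

We associate a bounded univalent function with $P$. This way of proving polynomial inequalities is familiar from the work of Dubinin [12]. We need two classical facts [13], for a function $f$ analytic in the unit disc with $f(0)=0$ and $f'(0)\neq0$:

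- If $\operatorname{Re}(zf'/f)>0$, then $f$ is univalent.
- If $f$ is univalent, then $|f(z)|\ge|f'(0)|\,|z|/(1+|z|)^2$ (Koebe's growth theorem).

Let $f(z)=zP(z)^{-2/\nu}$. Since $|P|\ge1$ on the circle and $P$ has no zeros in the closed disc, $f$ maps the open disc into itself. For each zero $z_j$ of $P$ and each $|z|<1$, we have $\operatorname{Re}\frac z{z-z_j}<\frac12$. There are at most $\nu$ zeros, so
$$\operatorname{Re}\frac{zf'(z)}{f(z)}=1-\frac2\nu\sum_j\operatorname{Re}\frac z{z-z_j}>0 .$$
Thus $f$ is univalent.

Fix $\omega$ and write $f(e^{i\omega})=t\eta$, with $|\eta|=1$ and $t=|P(e^{i\omega})|^{-2/\nu}$. The function $f/(1+\bar\eta f)^2$ is also univalent, being the composition of $f$ with a rotated Koebe function. Its derivative at zero is $e^{-2I_{\rm G}/\nu}$. Letting $z\to e^{i\omega}$ in the growth theorem gives
$$\frac t{(1+t)^2}\ge\frac14e^{-2I_{\rm G}/\nu},\qquad\text{that is,}\qquad\cosh\frac{\log|P(e^{i\omega})|}\nu\le e^{I_{\rm G}/\nu}.$$
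This proves (a), since $\max|H|^2\ge1$.

For the lower bound in (b), let $L\ge1$ and $S_0=\nu s/L^2$, so that $S_0\ge e^2$. If $s\max|H|^2\ge S_0$, then (a) gives $I_{\rm G}\ge\Psi_\nu(L-\log L)$. Otherwise, the concavity of the logarithm gives
$$I_{\rm G}\ge\frac s{2S_0}\log(1+S_0)\ge\frac{L^2}{2\nu}\ge\Psi_\nu(L).$$
It remains to use the elementary inequality
$$\Psi_\nu(\theta M)\le\theta^2\Psi_\nu(M)\qquad(\theta\ge1).\tag{10}$$

### B. Filters That Approach the Bound

Let $M=L+2\log L$ and $x_0=\cosh(M/\nu)$. With $U_\nu$ the Chebyshev polynomial of the second kind, put
$$F(\omega)=\frac{U_\nu\bigl(x_0\cos(\omega/2)\bigr)}{\nu+1}.$$
This is the frequency response of the Saramäki window [14]. The function $e^{i\nu\omega/2}F(\omega)$ is a real polynomial of degree $\nu$ in $e^{i\omega}$. Let $h$ be its coefficient vector, scaled to unit energy. By the Cauchy–Schwarz inequality, $|H|^2\le(\nu+1)F^2/F(0)^2$.

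We have $F(0)=\frac1{\nu+1}\sum_{k=0}^\nu e^{M(1-2k/\nu)}$. Keeping the terms with $k\le\nu/(2M)$ gives $F(0)\ge e^{M-1}/(2M+1)$. Hence, for $L$ larger than an absolute constant,
$$s|H|^2\le\frac{2e^2(2M+1)^2}{L^4}F^2\le F^2 .$$
Define $\omega_0$ by $x_0\cos(\omega_0/2)=1$. Then $\omega_0\le\min\{2M/\nu,\pi\}$.

On $[\omega_0,\pi]$, write $x_0\cos(\omega/2)=\cos\vartheta$. Then $F=\frac{\sin(\nu+1)\vartheta}{(\nu+1)\sin\vartheta}$ and $d\omega/d\vartheta\le2$, so
$$\frac1{2\pi}\int_{\omega_0}^\pi\log(1+F^2)\,d\omega\le\frac1\pi\int_0^{\pi/2}F^2\,d\vartheta=\frac1{2(\nu+1)} .$$

On $[0,\omega_0]$, write $x_0\cos(\omega/2)=\cosh\phi$. Then $0<F\le e^{\nu\phi}$, so $\log(1+F^2)\le\log2+2\nu\phi$. Moreover,
$$\frac1\pi\int_0^{\omega_0}\phi\,d\omega=\log x_0 .$$
To see this, average $\log|2x_0\cos(\omega/2)-2\cos t|$ over $\omega\in[0,2\pi]$ and $t\in[0,\pi]$, using Jensen's formula. Averaging first over $t$ gives the left side, and averaging first over $\omega$ gives the right side.

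We add the two parts and use $\log\cosh t\ge\frac25\min\{t,t^2\}$ to obtain
$$I_{\rm G}(h,s)\le\Psi_\nu(M)+2\min\{M/\nu,1\}\le(1+5/M)\,\Psi_\nu(M).$$
With (10), this proves (b).

### C. Binary Inputs

For a fixed filter, $\rho$ increases continuously from zero with $s$, and the SIR is nondecreasing in $s$. Theorem 1(a) and $\kappa\le\rho^2$ therefore imply
$$I(h,s)\ge\max\bigl\{I_{\rm b}(\rho')-\rho'^2/6,\ \ \log2-0.81e^{-\rho'/2}\bigr\}\qquad\text{for all }0<\rho'\le\rho .\tag{11}$$

Under the assumptions of (c), part (b) gives $\min_hI_{\rm G}\sim L^2/(2\nu)\to0$. We take $\rho'=\exp(2\min_hI_{\rm G})-1$ in (11) and use $I_{\rm b}(\rho')\sim\rho'/2$. Together with $I\le I_{\rm G}$, this proves (c).

For (d), take $s=e^{t\sqrt\nu}$ with $t>0$ fixed. By (b), $\min_hI_{\rm G}\to t^2/8$. If $t^2<8R$, then for large $\nu$ some filter has $I<R$. If $t^2>4\log(1+\rho_R)$, then for large $\nu$ every filter has $\rho\ge\rho_R$, and hence $I\ge R$ by (11). ∎

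## V. Numerical Results and Comparison with Erasures

The values $\rho=3$ and $\rho=7$ correspond to $I_{\rm b}\approx0.845$ and $0.984$ bits. At lower rates, Theorem 1(a) still gives thresholds without simulation. For the dicode channel, CH-I in [1], we have $P(0)=(1+\sqrt{1+2s})/2$ and $c_k=(1-1/P(0))^k$. At $s=0.93$ dB, this gives $\rho\approx1.052$ and $\kappa/6\approx0.0014$, and the bound exceeds $1/2$ bit. The SIR threshold reported in [1] is $0.823$ dB.

At rate $1/2$ bit we have $\rho_R<1.70$. By Theorem 2(d), the worst-case SIR threshold lies between $7.2\sqrt\nu$ dB and $8.7\sqrt\nu$ dB for all sufficiently large $\nu$. The ratio of the two constants in Theorem 2(d) tends to one as $R\to0$.

We can now quantify the reversal of rankings observed in [1]. Suppose that the noiseless filter outputs are erased independently with probability $\varepsilon$. An input is unobserved if all $\nu+1$ output windows containing it are erased. The SIR is therefore at most $(1-\varepsilon^{\nu+1})\log2$.

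If the $2^{\nu+1}$ sums $\sum_k\pm h_k$ are distinct, every unerased output reveals its whole window, and this bound is attained for all $\varepsilon$. All such filters have the same detector transfer function, $\varepsilon^{\nu+1}$, and they are dense in $\mathcal H_\nu$.

Both $I_{\rm G}$ and $\kappa$ are continuous in $h$. By Theorem 1(a), these erasure-optimal filters thus include some whose AWGN threshold is arbitrarily close to that of the ISI-free channel. By Section IV-B, they also include some whose threshold at rate $1/2$ exceeds $7.2\sqrt\nu$ dB for large $\nu$. Channels with identical erasure thresholds can therefore have AWGN thresholds that are arbitrarily far apart.

## VI. Conclusions

We have determined the asymptotic worst-case rate of unit-energy ISI channels of a given memory, for i.i.d. Gaussian inputs and, at vanishing rates, for binary inputs. At a fixed binary rate, a code that attains the SIR of every such channel needs $\Theta(\sqrt\nu)$ dB to cover the whole class. For binary inputs, the Shamai–Laroia expression exceeds the SIR of every ISI channel at low SNR, but is a valid lower bound once the Gaussian-input rate reaches $1.5$ bits. We have not determined the exact constant in Theorem 2(d), nor the smallest channel-independent threshold in Theorem 1(c).
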